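# Two-Layer Multi Kernel Learning: Fast Rates at Every Level of Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multi Kernel Learning (MKL) combines $F$ kernels through a $p$-norm regularizer, whose exponent controls how many of them are used. The guarantees of the OBSCURE algorithm, and of the accelerated stochastic solvers that followed it, deteriorate with $qF^{2/q}$, where $1/p+1/q=1$. Their fast rates are therefore lost for the original sparse formulation, $p=1$.*

*We give an algorithm with the same $O(NFM)$ cost per iteration, for $N$ examples and $M$ classes, that keeps fast rates on the whole range $1\le p\le2$. We show that 1) $qF^{2/q}$ can be replaced by an effective number of kernels $\nu\le F^{2/q}$, which equals one at $p=1$; 2) with regularization $\lambda\le1$, any accuracy $\epsilon\ge\nu/N$ is reached in $\tilde O(\min\{\nu/(\lambda\epsilon),\sqrt{\nu N/(\lambda\epsilon)}\})$ iterations, as for a single-kernel SVM; 3) the rate $\nu/(\lambda T)$ is optimal for $T\le N/2$ iterations, and is out of reach for methods that see only the sampled examples. At $p=1$ both terms of the minimum improve on the earlier stochastic bounds by a factor $1/\sqrt\epsilon$.*

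## 1. Introduction

Visual categories can seldom be separated with a single descriptor. A common remedy is to build one kernel per cue and learn their combination together with the classifier. The first MKL formulations [4] use a 1-norm over the kernels, which discards the useless ones. The $p$-norm formulation [15, 22] interpolates between this choice and the plain sum of the kernels.

Orabona, Jie and Caputo [22] proved a convergence rate for the $p$-norm problem. Let $R$ bound the norm of the solution, and let $c=\sqrt2F^{1/q}+\lambda R$. Their Theorem 1 states that, for $1<p\le2$ and with probability at least $1-\delta$, the error of OBSCURE after $T$ iterations is at most

$$\frac1\delta\min\left\{\frac{c^2q(1+\log T)}{\lambda T},\ 4cR\sqrt{\frac{q(1+\log T)}{T}}\right\}.\tag{1}$$

This bound diverges as $p\to1$, although their best results with 39 kernels on Caltech-101 were obtained at $p=1.01$. It also pays for all the kernels when only a few matter.

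We remove both dependencies without modifying the objective function, and we accelerate the convergence after the first pass over the data. The resulting method is called LUCID, for Layered mUlti kernel Classification with Incremental Dual updates.

### 1.1. Cues, Kernels and Layers

One family of methods trains a classifier per cue and combines the outputs in a second layer, in batch [10] or online [12, 13]. These methods are simple, but they are not designed to minimize the MKL objective.

A second family minimizes it directly. Stochastic mirror descent [19] and dual coordinate ascent [24] use one example per iteration, as OBSCURE does. Recent analyses improve the dependence on $\delta$ [17], but their fast rates still depend on the strong convexity, which is $\lambda/q$ here. UFO-MKL [21] obtains sparsity by changing the regularizer, and the sparsity-dependent rates of [1] assume restricted strong convexity. Accelerated variance reduction [24], in its non-Euclidean forms [3, 16], applies after smoothing the loss.

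For $p=1$ there are also saddle point methods, whose error is inversely proportional to the number of passes over the data [11, 26]. Closest in spirit to our result are Nesterov's minimax scheme [20, §2.3] and the sliding method of Zhang and Lan [27]. Applied to the MKL dual, they separate the cost of the kernel weights from that of the gradients, but each gradient takes a full pass.

The table specializes these results to MKL. It counts iterations to accuracy $\epsilon$, with $R=\sqrt{2/\lambda}$. Logarithms are omitted, and a pass counts as $N$ iterations.

| Method | $1<p\le2$ | $p=1$ |
|---|---|---|
| OBSCURE [22], mirror descent [19] | $\frac{qF^{2/q}}{\lambda\epsilon}$ | $\frac1{\lambda\epsilon^2}$ |
| Accelerated variance reduction [3, 16] | $N+\sqrt{\frac{NqF^{2/q}}{\lambda\epsilon}}$ | $N+\frac{\sqrt N}{\sqrt\lambda\,\epsilon}$ |
| Full gradients [20, 27], subproblems not counted | $N\sqrt{\frac{F^{2/q}}{\lambda\epsilon}}$ | $\frac N{\sqrt{\lambda\epsilon}}$ |
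| **LUCID** | $\min\{\frac\nu{\lambda\epsilon},\sqrt{\frac{N\nu}{\lambda\epsilon}}\}+\frac\nu{\sqrt\lambda\,\epsilon}$ | $\min\{\frac1{\lambda\epsilon},\sqrt{\frac N{\lambda\epsilon}}\}+\frac1{\sqrt\lambda\,\epsilon}$ |

LUCID uses a two-layer architecture to minimize the MKL objective itself. Section 2 fixes the notation and defines $\nu$. Section 3 gives the algorithm and its guarantees, and Section 4 gives lower bounds. All proofs are in the Appendix.

## 2. $p$-norm Multi Kernel Learning

### 2.1. Definitions

**Data and classifier.** The training set is $\{(x_i,y_i)\}_{i=1}^N$, with $y_i\in\{1,\dots,M\}$ and $M\ge2$. Kernel $j$ has Gram matrix $K^j$ and feature map $\phi^j$, and we assume throughout that $\|\phi^j(x_i)\|\le1$. We use one hyperplane per class and kernel, as in Eq. (4) of [22]. Thus $w=(w^1,\dots,w^F)$ and $w^j=(w^j_1,\dots,w^j_M)$. We may work in the span of the data, so all spaces have finite dimension.

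**Scores.** For $N\times M$ matrices with rows $\alpha_i$ and $\alpha_i'$, put $\langle\alpha,\alpha'\rangle_N=\frac1N\sum_i\alpha_i\cdot\alpha_i'$, with norm $\|\cdot\|_N$. The score matrix of $w^j$ is $(S^jw^j)_{iy}=\langle w^j_y,\phi^j(x_i)\rangle$, and $Sw=\sum_jS^jw^j$. Then

$$\|S^ju\|_N\le\|u\|,\qquad (S^j)^*\alpha=\frac1N\sum_i\alpha_i\otimes\phi^j(x_i).$$

**Loss function.** Let $Y$ have rows $e_{y_i}$. Let $\mathcal A$ be the set of matrices $\alpha$ such that every $e_{y_i}-\alpha_i$ is a probability vector. It contains $0$, and each row ranges over a set of diameter $\sqrt2$. The average multiclass hinge loss is

$$L(w)=\frac1N\sum_i\max_{y\ne y_i}\big(1-(Sw)_{iy_i}+(Sw)_{iy}\big)_+=\max_{\alpha\in\mathcal A}\langle\alpha,Y-Sw\rangle_N .$$

**Group norm.** For $1\le p\le2$ let $\|w\|_{2,p}=(\sum_j\|w^j\|^p)^{1/p}$. We also use the conjugate exponents $r=p/(2-p)$ and $s=q/2$, and the set of kernel weights $\mathcal M=\{\mu\in\mathbb R_+^F:\|\mu\|_r\le1\}$. At $p=1$ we have $q=s=\infty$ and $F^{2/q}=1$.

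### 2.2. The Effective Number of Kernels

The MKL problem is to minimize

$$f(w)=\frac\lambda2\|w\|_{2,p}^2+L(w).\tag{2}$$

Fix a minimizer $w^*$, with value $f^*$. Since $f(0)=1$, we have $\|w^*\|_{2,p}\le\sqrt{2/\lambda}$. Define

$$\mu_j^*=\left(\frac{\|w^{*j}\|}{\|w^*\|_{2,p}}\right)^{2-p},\qquad u^{*j}=\frac{w^{*j}}{\mu_j^*},\qquad \nu=\sum_j\mu_j^*,$$

with $\mu_j^*=0$ and $u^{*j}=0$ when $w^{*j}=0$. If $w^*=0$, take instead $\mu^*=e_1$ and $u^*=0$. We call $\nu$ the *effective number of kernels*. The next lemma is essentially the variational form of the group norm [15, 18].

**Lemma 1.** *(a) If $\mu\ge0$ and $w^j=\mu_ju^j$, then $\|w\|_{2,p}^2\le\|\mu\|_r\sum_j\mu_j\|u^j\|^2$.*

*(b) We have $\|\mu^*\|_r=1$, $\ \sum_j\mu_j^*\|u^{*j}\|^2=\|w^*\|_{2,p}^2$, and $\|u^{*j}\|\le\min\{\|w^*\|_{2,p},\sqrt2/\lambda\}$.*

*(c) If $w^*$ has at most $k\ge1$ nonzero blocks, then $1\le\nu\le k^{2/q}$. In particular $\nu\le F^{2/q}$.*

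Exact sparsity is not needed for $\nu$ to be small. If $\|w^{*j}\|$ is proportional to $j^{-a}$ with $a(2-p)>1$, then $\nu$ is bounded independently of $F$.

## 3. The LUCID Algorithm

We write $w^j=\mu_ju^j$ and learn the two factors in different ways. The hyperplanes $u^j$ are updated on one random example. Each of them faces a $\lambda$-strongly convex problem, whatever $p$ is, and so tolerates the sampling noise. The weights $\mu$ face a problem that may have no curvature, but their gradient can be computed *exactly* from stored scores. This division is the source of the improvement.

The individual tools are known. We use optimistic updates [23], with linearly increasing weights as in [25]. Pairing a sampled update of the hyperplane with an update of all the dual variables goes back to [7, 8], and [8] exploits the fact that one kernel column refreshes all the scores. The table $\beta$ below is that of SAGA [9], and the attraction towards it follows [2].

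The inputs are $T$, a positive bound $R\ge\|w^*\|_{2,p}$, and a number $B$ with $\nu\le B\le F^{2/q}$. The choices $R=\sqrt{2/\lambda}$ and $B=F^{2/q}$ are always valid. Put $A_t=t(t+1)/2$ and

$$n=\min\{N,T\},\quad U=\min\Big\{R,\frac{\sqrt2}\lambda\Big\},\quad\eta=\frac1{5TU},\quad\sigma=2BTU,\quad\rho=\min\Big\{\frac{4B}\lambda,\ TR\sqrt{\frac Bn}\Big\}.$$

Let $\gamma=0$ if $\rho=4B/\lambda$, and $\gamma=2BT^2/\rho$ otherwise.

The kernel weights are gradients of a convex potential, a smoothed form of the polynomial potential of [6]. Let $\chi(z)=e^z$ for $z\le0$ and $\chi(z)=1+z$ for $z>0$, applied coordinatewise. For $p>1$ set

$$\Psi(h)=s\,\|\chi(h/s)\|_s,\qquad h_0=-\tau\mathbf 1,\qquad\tau=\log F-s\log B\ge0 .$$

For $p=1$ set $\Psi(h)=\log\sum_je^{h_j}$ and $h_0=0$. Finally, the *gains* of the hyperplanes at round $t$ are

$$g_t(\alpha)=\Big(\langle\alpha,S^ju_t^j\rangle_N-\frac\lambda2\|u_t^j\|^2\Big)_{j=1}^F .$$

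---

**Algorithm 1** LUCID

**Initialize** $\alpha_0=\beta_0=0$, $\theta_0^j=0$, $h=h_0$. **For** $t=1,\dots,T$:

1. For each $j$, set $b_t^j=(S^j)^*\beta_{t-1}$. Let $u_t^j$ be the projection of $(\theta_{t-1}^j+tb_t^j)/(\gamma+\lambda A_t)$ on the ball of radius $U$.
2. Set $h\leftarrow h+\eta t\,g_t(\alpha_{t-1})$. While $\|\nabla\Psi(h)\|_1>2B$, set $h\leftarrow h-\frac13\mathbf 1$.
3. Set $\mu_t=\nabla\Psi(h)$ and $w_t^j=\mu_{t,j}u_t^j$.
4. Let $\alpha_t$ be the projection of $\big(\sigma\alpha_{t-1}+\rho\beta_{t-1}+t(Y-Sw_t)\big)/(\sigma+\rho)$ on $\mathcal A$.
5. Set $h\leftarrow h+\eta t\,(g_t(\alpha_t)-g_t(\alpha_{t-1}))$ and $d_t=\alpha_t-\beta_{t-1}$.
6. Draw $i_t$ uniformly from $\{1,\dots,N\}$. For each $j$, set $\theta_t^j=\theta_{t-1}^j+t\big(b_t^j+d_{t,i_t}\otimes\phi^j(x_{i_t})\big)$.
7. Obtain $\beta_t$ from $\beta_{t-1}$ by replacing row $i_t$ with $\alpha_{t,i_t}$.

**Return** $\hat w=A_T^{-1}\sum_tt\,w_t$.

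---

**Theorem 1.** *Let $1\le p\le2$, $\lambda>0$ and $\Lambda=\min\{\log F,\ \frac q2\log(eF^{2/q}/B)\}$. Then*

$$\mathbb Ef(\hat w)-f^*\le8\min\left\{\frac{4B\min\{N,T\}}{\lambda T^2},\ \frac{R\sqrt{B\min\{N,T\}}}T\right\}+\frac{(4+10\Lambda)BU}T.\tag{3}$$

*Each iteration reads one column of each kernel matrix. The whole run, including the exact evaluation of $f(\hat w)$, takes $O(TNFM)$ operations and $O(NFM)$ memory.*

The minimum in (3) has the same two branches as (1). The factor $qF^{2/q}\log T$ is replaced by $B$, and for $T>N$ the rates $1/T$ and $1/\sqrt T$ become $N/T^2$ and $\sqrt N/T$. The last term is the cost of learning the weights, and it does not depend on $N$. Even with the default $B=F^{2/q}$, the bound is $O(F^{2/q}\min\{q,\log 2F\}/(\lambda T))$. At $p=1$, where (1) gives nothing, it is

$$O\left(\frac1{\lambda T}\min\Big\{1,\frac NT\Big\}+\frac{\log 2F}{\sqrt\lambda\,T}\right).$$

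Because $f(\hat w)$ is known exactly, we can compare several runs. This removes the need to know $\nu$ and replaces $1/\delta$ by a logarithm.

**Corollary 1.** *Let $\lambda\le1$ and $\epsilon,\delta\in(0,1)$. With no knowledge of $w^*$, a point with error at most $\epsilon$ is found with probability at least $1-\delta$ in*

$$O\left(\left[\min\left\{\frac\nu{\lambda\epsilon},\sqrt{\frac{\nu N}{\lambda\epsilon}}\right\}+\frac{\nu\log2F}{\sqrt\lambda\,\epsilon}\right]\log(2F^{2/q})\,\log\frac2\delta\right)$$

*iterations.*

For $\epsilon\ge\nu/N$ the minimum dominates, up to $\log 2F$. Up to logarithms, the count is then no larger than that of accelerated dual coordinate ascent [24] on one kernel with regularization $\lambda/\nu$.

The same selection can tune $R$. We have $f(0)-f^*\le\sqrt{2F}\|w^*\|_{2,p}$. So either $0$ is already $\epsilon$-accurate, or one of the first $O(\log\frac{2F}{\lambda\epsilon})$ values $2^{-k}\sqrt{2/\lambda}$ satisfies $R/2\le\|w^*\|_{2,p}\le R$. If some $\bar u$ has zero loss, this value is at most $2\|\bar u\|_{2,p}$. The corresponding guarantee for the online stage of OBSCURE is $\sqrt6F^{2/q}\|\bar u\|_{2,p}$.

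The next two subsections state the lemmas behind Theorem 1.

### 3.1. Learning the Hyperplanes

Let $g_*(\alpha)$ be the gain vector with $u^*$ in place of $u_t$. We split the error into three parts:

$$\Delta_1=\sum_tt\,\mu^*\!\cdot\big(g_*(\alpha_t)-g_t(\alpha_t)\big),\qquad\Delta_2=\sum_tt\,(\mu^*-\mu_t)\cdot g_t(\alpha_t),$$

$$\Delta_3=\max_{\alpha\in\mathcal A}\sum_tt\,\langle\alpha-\alpha_t,Y-Sw_t\rangle_N .$$

Also put $D=\sum_t\mathbb E\|d_t\|_N^2$ and $V=\sum_t\|\alpha_t-\alpha_{t-1}\|_N^2$. In $\Delta_1$ the errors of the hyperplanes are weighted by the fixed vector $\mu^*$. This is why the sampling noise is paid $\nu$ times only.

**Lemma 2.** $\ \mathbb E\Delta_1\le n\rho+\rho D/4$.

The dual update supplies negative terms that cancel the variance $D$ and the movement $V$.

**Lemma 3.** $\ \mathbb E\Delta_3\le\sigma+3n\rho-\rho D/4-\sigma\,\mathbb EV/2$.

### 3.2. Learning the Kernel Weights

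The potential $\Psi$ keeps the weights in $\mathcal M$, while behaving like exponential weights for every $p$. Let $G(h)=\Psi(h)-\mu^*\cdot h$.

**Lemma 4.** *For all $h,\xi\in\mathbb R^F$:*

*(a) $\nabla\Psi(h)\in\mathcal M$, and $\|\nabla\Psi(h)\|_1\le B$ if $h\le h_0$ coordinatewise;*

*(b) $|\log\partial_j\Psi(h+\xi)-\log\partial_j\Psi(h)|\le2\|\xi\|_\infty$ for every $j$;*

*(c) $G(h_0)-G(h)\le B\Lambda$.*

**Lemma 5.** *For every sequence of samples, $\Delta_2\le B\Lambda/\eta+\sigma V/2$. The loop in step 2 makes at most $T$ subtractions in the whole run.*

For $p>1$ and very small $\epsilon$, the last term of (3) becomes the bottleneck, and a different rule for the weights is faster. Let $\kappa=\lambda R^2/32$, and let $H_t$ be the positive part of $\sum_{k<t}k\,g_k(\alpha_k)+t\,g_t(\alpha_{t-1})$. Discard $h$, take $\sigma=32qF^{4/q}/\lambda$, and use in step 3

$$\mu_{t,j}=\min\Big\{1,\frac{\|H_t\|_s}{\kappa A_t}\Big\}\Big(\frac{H_{t,j}}{\|H_t\|_s}\Big)^{s-1},\tag{4}$$

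with $\mu_t=0$ if $H_t=0$.

**Theorem 2.** *Let $4\le q<\infty$, $\ R/2\le\|w^*\|_{2,p}\le R$ and $\epsilon<\lambda R^2/(32q)$. If*

$$T^2\ge\frac{64BN+128qF^{4/q}}{\lambda\epsilon},$$

*then the modified algorithm has error at most $\epsilon$ with probability at least $1/2$.*

For larger $\epsilon$ we have $R/\epsilon\le\sqrt{32q/(\lambda\epsilon)}$, and Theorem 1 gives the same count up to a factor $O(\log2F)$. In the nearly sparse range $\max\{4,\log F\}\le q<\infty$, every accuracy is therefore reached in $\tilde O(\sqrt{(N+q)/(\lambda\epsilon)})$ iterations. Accelerated variance reduction has the product $Nq$ in place of this sum.

## 4. Lower Bounds

### 4.1. Methods with $T$ Support Vectors

After $T$ iterations, the output of LUCID is a kernel expansion on at most $T$ examples. The same holds for OBSCURE and for any method that adds one example per iteration, however it is chosen.

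**Theorem 3.** *Let $1\le p\le2$, $k\in\{1,\dots,F\}$ and $T\ge k^{2/q}/\lambda$, and let $N$ be a multiple of $2T$. There is a problem with $\nu=k^{2/q}$ in which every $w$ expanded on at most $T$ examples satisfies*

$$f(w)-f^*\ge\frac\nu{4\lambda T}=\frac14\|w^*\|_{2,p}\sqrt{\frac\nu T}.$$

For $T\le N/2$, both branches of the minimum in (3) are thus tight up to constants. When $\lambda\log^2(2F)\le1$, the last term of (3) is $O(B/(\lambda T))$, so the optimal rate in this class is $\Theta(\nu/(\lambda T))$, uniformly in $p$.

### 4.2. Methods That See Only the Sampled Examples

The next result covers stochastic mirror descent, and the batch stage of OBSCURE started at the origin with a given $R$. It shows that no choice of step sizes or averaging removes their dependence on $q$.

**Theorem 4.** *Let $1\le p\le2$, $\lambda\le1$, $T\ge\lambda^{-2}$ and $F=M=2$. There are two problems, with the same $N$ and $\|w^*\|_{2,p}$, such that any method that observes only $T$ independent uniformly drawn examples has, on one of them, expected error at least*

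$$\frac1{2000}\min\left\{\frac q{\lambda T},\frac1{\sqrt T}\right\}.$$

On the same problems LUCID has error $O(1/(\lambda T))$ for every $p$.

## 5. Conclusions and Discussion

Fast rates for MKL do not require a strongly convex objective. It suffices that the problem of each kernel is strongly convex and that the weights are trained on exact scores. Down to accuracy $1/N$, sparse MKL then has the same iteration bound as one SVM, up to logarithms.

Our guarantees concern an averaged iterate with a fixed horizon, and we have not tested the method experimentally. An iteration always costs order $NFM$, whereas OBSCURE is cheaper while it has few support vectors. Cutting-plane wrappers and interior point methods can be preferable for very few kernels or very high accuracy. We do not prove optimality for $T>N/2$, and we leave open whether the last term of (3) can be removed at $p=1$ at the same cost per iteration.

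## Appendix: Proofs

We use two standard facts [14].

- **(F1)** For $1<p\le2$, the function $\frac12\|\cdot\|_{2,p}^2$ is $1/q$-strongly convex with respect to $\|\cdot\|_{2,p}$. This includes the ordinary $p$-norm.
- **(F2)** The conjugate of a closed $c$-strongly convex function is $1/c$-smooth in the dual norm, and its gradient is the maximizer in the definition of the conjugate.

Everything computed in steps 1–5 of round $t$ is determined by $i_1,\dots,i_{t-1}$. We write $\mathbb E_t$ for the expectation given these indices.

### A.1. Proof of Lemma 1

(a) Write $\|w^j\|=\sqrt{\mu_j}\cdot\sqrt{\mu_j}\|u^j\|$ and apply Hölder's inequality with $\frac1p=\frac1{2r}+\frac12$.

(b) The case $w^*=0$ is immediate. Otherwise the two identities follow by substitution. For $w^{*j}\ne0$,

$$\|u^{*j}\|=\|w^{*j}\|^{p-1}\|w^*\|_{2,p}^{2-p}\le\|w^*\|_{2,p}.$$

Now replace $w^{*j}$ by $(1-x)w^{*j}$. At $x=0$ the regularizer decreases at rate $\lambda\|u^{*j}\|\|w^{*j}\|$, and $L$ increases at rate at most $\sqrt2\|w^{*j}\|$. Optimality gives $\lambda\|u^{*j}\|\le\sqrt2$.

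(c) We have $\|\mu^*\|_r\le\|\mu^*\|_1\le k^{1/s}\|\mu^*\|_r$. ∎

### A.2. Proof of Lemma 2

We first derive the usual bound for optimistic updates. Let $\omega\ge0$ be continuous and 1-strongly convex on a compact convex set $\mathcal C$. Let $c_t=c_0+cA_t$, with $c_0\ge0$ and $c>0$. Given vectors $v_t$ and $m_t$, put $\theta_t=\sum_{k\le t}kv_k$, and let $z_t$ maximize $\langle\theta_{t-1}+tm_t,z\rangle-c_t\omega(z)$ over $\mathcal C$. Then for all $z\in\mathcal C$,

$$\sum_tt\big[\langle v_t,z-z_t\rangle-c\,\omega(z)+c\,\omega(z_t)\big]\le c_0\,\omega(z)+\sum_t\frac{t^2\|v_t-m_t\|_*^2}{2c_t}.\tag{5}$$

To see this, let $\Omega_t(\theta)=\max_{z\in\mathcal C}\{\langle\theta,z\rangle-c_t\omega(z)\}$. By (F2),

$$\begin{aligned}\Omega_t(\theta_t)&\le\Omega_t(\theta_{t-1}+tm_t)+t\langle v_t-m_t,z_t\rangle+\frac{t^2\|v_t-m_t\|_*^2}{2c_t}\\&\le\Omega_{t-1}(\theta_{t-1})+t\langle v_t,z_t\rangle-tc\,\omega(z_t)+\frac{t^2\|v_t-m_t\|_*^2}{2c_t}.\end{aligned}$$

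Summing, and using $\Omega_0(0)\le0$ and $\Omega_T(\theta_T)\ge\langle\theta_T,z\rangle-c_T\omega(z)$, gives (5).

Apply (5) to kernel $j$ on the ball of radius $U$, with

$$\omega=\tfrac12\|\cdot\|^2,\quad c_0=\gamma,\quad c=\lambda,\quad m_t=b_t^j,\quad v_t=b_t^j+d_{t,i_t}\otimes\phi^j(x_{i_t}).$$

Then $z_t=u_t^j$, and $z=u^{*j}$ is feasible by Lemma 1(b). Moreover $\mathbb E_tv_t=(S^j)^*\alpha_t$ and $\mathbb E_t\|v_t-m_t\|^2\le\|d_t\|_N^2$. Take expectations, multiply by $\mu_j^*$ and sum over $j$:

$$\mathbb E\Delta_1\le\frac{\gamma R^2}2+\sum_t\frac{\nu t^2}{2(\gamma+\lambda A_t)}\,\mathbb E\|d_t\|_N^2 .$$

If $\gamma=0$, each coefficient in the sum is at most $B/\lambda=\rho/4$. Otherwise it is at most $BT^2/(2\gamma)=\rho/4$, and $\gamma R^2/2=BT^2R^2/\rho=n\rho$. ∎

### A.3. Proof of Lemma 3

The optimality condition of the projection in step 4 gives, for all $\alpha\in\mathcal A$,

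$$t\langle\alpha-\alpha_t,Y-Sw_t\rangle_N\le\sigma\langle\alpha_t-\alpha_{t-1},\alpha-\alpha_t\rangle_N+\rho\langle d_t,\alpha-\alpha_t\rangle_N .$$

We use the identity

$$2\langle b-a,z-b\rangle=\|z-a\|^2-\|z-b\|^2-\|b-a\|^2.\tag{6}$$

By (6), the terms containing $\sigma$ sum to at most $\sigma-\sigma V/2$. It remains to show that

$$\mathbb E\max_{\alpha\in\mathcal A}\sum_t\langle d_t,\alpha-\alpha_t\rangle_N\le3n-D/4.\tag{7}$$

By (6) again, each summand is at most $1-\frac12\|d_t\|_N^2$. This proves (7) for $T\le N$.

For $T>N$, let $\hat d_t$ have row $i_t$ equal to $Nd_{t,i_t}$ and all other rows zero. Then $\mathbb E_t\hat d_t=d_t$ and $\mathbb E_t\|\hat d_t\|_N^2=N\|d_t\|_N^2$. Only row $i_t$ of $\beta$ changes at round $t$, so (6) applied to that row gives

$$\langle\hat d_t,\alpha-\alpha_t\rangle_N=\frac N2\big(\|\alpha-\beta_{t-1}\|_N^2-\|\alpha-\beta_t\|_N^2\big)-\frac12\|d_{t,i_t}\|^2 .$$

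Let $Z=\sum_t(d_t-\hat d_t)$. For all $\alpha\in\mathcal A$ simultaneously,

$$\sum_t\langle d_t,\alpha-\alpha_t\rangle_N\le N-\frac12\sum_t\|d_{t,i_t}\|^2+\sqrt2\,\|Z\|_N-\sum_t\langle d_t-\hat d_t,\alpha_t\rangle_N .$$

The last sum has mean zero. Martingale increments are orthogonal, so $\mathbb E\|Z\|_N^2\le ND$. The left side of (7) is therefore at most $N-D/2+\sqrt{2ND}$. Since $\sqrt{2ND}\le2N+D/4$, this proves (7). ∎

### A.4. Proof of Lemma 4

For $p=1$ we have $B=1$, and $\nabla\Psi$ is the softmax map, which gives (a) and (b). Part (c) follows from $G(0)=\log F$ and $G\ge0$.

For $p>1$, put $z=h/s$. Then

$$\partial_j\Psi(h)=\chi'(z_j)\left(\frac{\chi(z_j)}{\|\chi(z)\|_s}\right)^{s-1}.$$

(a) We have $0<\chi'\le1$, and the second factors form a vector of unit $r$-norm. If $h\le h_0$, then $z\le0$ and $\chi'(z)=\chi(z)$. Hence $\|\nabla\Psi(h)\|_1=\|\chi(z)\|_s\le F^{1/s}e^{-\tau/s}=B$.

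(b) Both $\log\chi$ and $\log\chi'$ are 1-Lipschitz, so $\log\|\chi(z)\|_s$ is 1-Lipschitz in the maximum norm. The change in $\log\partial_j\Psi$ is thus at most $(1+2(s-1))\|\xi\|_\infty/s\le2\|\xi\|_\infty$.

(c) Hölder's inequality and $\chi(z)\ge1+z$ give $\Psi(h)\ge s\,\mu^*\cdot\chi(z)\ge s\nu+\mu^*\cdot h$, so $G(h)\ge s\nu$. Also $G(h_0)=sB+\tau\nu$. Using $1\le\nu\le B$ and $B-1\le B\min\{1,\log B\}$,

$$G(h_0)-G(h)\le s(B-1)+\tau B\le B\min\{s+\tau,\log F\}=B\Lambda.\qquad∎$$

### A.5. Proof of Lemma 5

Let $\tilde h_t$ and $h_t$ be the values of $h$ after steps 2 and 5. Then $\tilde h_t=h_{t-1}+\eta t\,g_t(\alpha_{t-1})-k_t\mathbf 1$ for some $k_t\ge0$, and $\|\mu_t\|_1\le2B$. If $k_t>0$, Lemma 4(b) applied to the last subtraction gives $\|\mu_t\|_1\ge2Be^{-2/3}>B\ge\nu$. By convexity of $G$,

$$\begin{aligned}G(\tilde h_t)-G(h_{t-1})&\le\eta t\,(\mu_t-\mu^*)\cdot g_t(\alpha_{t-1})-k_t(\|\mu_t\|_1-\nu)\\&\le\eta t\,(\mu_t-\mu^*)\cdot g_t(\alpha_{t-1}).\end{aligned}$$

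Put $\xi_t=h_t-\tilde h_t$. Since $\|u_t^j\|\le U$, we have $\|\xi_t\|_\infty\le\frac15\|\alpha_t-\alpha_{t-1}\|_N<\frac13$. Lemma 4(b) and the inequality $e^y-1\le\frac32y$ on $[0,\frac23]$ give

$$\begin{aligned}G(h_t)-G(\tilde h_t)-(\mu_t-\mu^*)\cdot\xi_t&=\int_0^1\big(\nabla\Psi(\tilde h_t+x\xi_t)-\mu_t\big)\cdot\xi_t\,dx\\&\le\tfrac32\|\mu_t\|_1\|\xi_t\|_\infty^2\le\tfrac{3B}{25}\|\alpha_t-\alpha_{t-1}\|_N^2 .\end{aligned}$$

Adding the two bounds and summing over $t$ yields $\eta\Delta_2\le G(h_0)-G(h_T)+3BV/25$. The first claim follows from Lemma 4(c) and $3B/(25\eta)=\frac35BTU\le\sigma/2$.

Every coordinate of $\eta t\,g_t(\alpha)$ is at most $\sqrt2/5<1/3$. During step 2 of round $t$, after $K$ subtractions in total, we therefore have $h\le h_0+\frac{t-K}3\mathbf 1$. By Lemma 4(a), the loop stops if $K$ reaches $t$. ∎

### A.6. Proofs of Theorem 1 and Corollary 1

Let $\mathcal L(w,\alpha)=\frac\lambda2\|w\|_{2,p}^2+\langle\alpha,Y-Sw\rangle_N$. By convexity in $w$,

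$$A_Tf(\hat w)\le\max_{\alpha\in\mathcal A}\sum_tt\,\mathcal L(w_t,\alpha)=\sum_tt\,\mathcal L(w_t,\alpha_t)+\Delta_3 .$$

Lemma 1 and $\mu_t\in\mathcal M$ give

$$\mathcal L(w_t,\alpha_t)\le\langle\alpha_t,Y\rangle_N-\mu_t\cdot g_t(\alpha_t),\qquad f^*\ge\mathcal L(w^*,\alpha_t)=\langle\alpha_t,Y\rangle_N-\mu^*\cdot g_*(\alpha_t).$$

Hence $A_T(f(\hat w)-f^*)\le\Delta_1+\Delta_2+\Delta_3$. When we add Lemmas 2, 3 and 5, the terms in $D$ and $V$ cancel:

$$A_T\,\big(\mathbb Ef(\hat w)-f^*\big)\le4n\rho+\sigma+B\Lambda/\eta=4n\rho+(2+5\Lambda)BTU .$$

Dividing by $A_T\ge T^2/2$ proves (3).

For the cost, store each vector $v=\sum_iC_i\otimes\phi^j(x_i)$ as the pair of $N\times M$ matrices $(C,K^jC)$. Then $S^jv=K^jC$ and $\|v\|^2=\sum_iC_i\cdot(K^jC)_i$. Norms, gains and linear combinations take $O(NM)$ operations. So does adding a multiple of $d_{t,i_t}\otimes\phi^j(x_{i_t})$, which needs only column $i_t$ of $K^j$.

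Since $b_{t+1}^j=b_t^j+\frac1Nd_{t,i_t}\otimes\phi^j(x_{i_t})$, these operations maintain $b_t^j$, $\theta_t^j$, $u_t^j$ and the running sum defining $\hat w^j$. They also provide the scores and norms needed for $f(\hat w)$. Step 4 consists of $N$ projections on a simplex, each of cost $O(M)$ [5]. By Lemma 5, $\nabla\Psi$ is evaluated $O(T)$ times, with $O(F)$ elementary operations each. ∎

For Corollary 1, take $R=\sqrt{2/\lambda}$. Run the algorithm $\lceil\log_2(1/\delta)\rceil$ times for each distinct value $B=\min\{2^k,F^{2/q}\}$, $k\ge0$, and keep the output with the smallest objective. One of these values lies in $[\nu,2\nu]$. For that value, (3) is at most $\epsilon/2$ once $T$ exceeds a constant multiple of the bracket in the corollary. Each such run then succeeds with probability at least $1/2$, by Markov's inequality.

To avoid choosing $T$ in advance, repeat this for $T=1,2,4,\dots$ and keep the best point so far. It is $\epsilon$-accurate with probability at least $1-\delta$ once the stated number of iterations has been spent. ∎

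### A.7. Proof of Theorem 2

Lemmas 2 and 3 hold for any $\sigma>0$ and any rule that chooses $\mu_t$ before $i_t$ is drawn. By Hölder's inequality, rule (4) is the maximizer $z_t$ of (5) for

$$\mathcal C=\mathcal M,\quad\omega=\tfrac s2\|\cdot\|_r^2,\quad c_0=0,\quad c=\kappa/s,\quad v_t=g_t(\alpha_t),\quad m_t=g_t(\alpha_{t-1}).$$

Since $1<r\le2$, (F1) shows that $\omega$ is 1-strongly convex. Also $\|v_t-m_t\|_s\le F^{2/q}R\|\alpha_t-\alpha_{t-1}\|_N$. Taking $z=\mu^*$ in (5) gives

$$\Delta_2+\frac\kappa2\sum_tt\,(\|\mu_t\|_r^2-1)\le\frac s\kappa F^{4/q}R^2V=\frac\sigma2V.\tag{8}$$

For $a\ge0$ define

$$\psi(a)=\inf_{0<m\le1}\Big\{\frac{\lambda a^2}{2m}+\frac\kappa2(m^2-1)\Big\},\qquad\tilde f(w)=\psi(\|w\|_{2,p})+L(w).$$

The expression in braces is jointly convex in $(a,m)$ and nondecreasing in $a$, so $\tilde f$ is convex. For $a\ge R/4$ it is nonincreasing in $m$ on $(0,1]$. Thus $\tilde f(w)=f(w)$ whenever $\|w\|_{2,p}\ge R/4$. In particular $\tilde f=f$ near $w^*$, and so $\min\tilde f=f^*$.

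Lemma 1(a) with $m=\|\mu_t\|_r$, or with $m\to0$ if $\mu_t=0$, gives

$$\psi(\|w_t\|_{2,p})\le\frac\lambda2\sum_j\mu_{t,j}\|u_t^j\|^2+\frac\kappa2(\|\mu_t\|_r^2-1).$$

The decomposition of A.6 therefore bounds $A_T(\tilde f(\hat w)-f^*)$ by $\Delta_1+\Delta_3$ plus the left side of (8). Consequently

$$\mathbb E\tilde f(\hat w)-f^*\le\frac{2(4n\rho+\sigma)}{T^2}\le\frac{32BN+64qF^{4/q}}{\lambda T^2}\le\frac\epsilon2 .$$

With probability at least $1/2$ we have $\tilde f(\hat w)\le f^*+\epsilon$. Suppose that on this event $\|\hat w\|_{2,p}<R/4$. The segment from $\hat w$ to $w^*$ then contains a point $v$ of norm $R/4$, at distance at least $R/4$ from $w^*$. By convexity and (F1),

$$\tilde f(\hat w)\ge\tilde f(v)=f(v)\ge f^*+\frac\lambda{2q}\Big(\frac R4\Big)^2>f^*+\epsilon,$$

a contradiction. Hence $f(\hat w)=\tilde f(\hat w)\le f^*+\epsilon$. ∎

### A.8. Proof of Theorem 3

Take $M=2$ and all labels equal to 1. The examples are $2T$ orthonormal vectors $e_l$, each repeated $N/(2T)$ times. Let $\phi^j(x)=x$ for $j\le k$ and $\phi^j=0$ otherwise, and put $\nu_0=k^{2/q}$.

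Given $w$, let $v=\sum_{j\le k}w^j$ and $a_l=\langle v_1-v_2,e_l\rangle$. Then $\frac12\sum_la_l^2\le\|v\|^2\le\nu_0\|w\|_{2,p}^2$, so

$$f(w)\ge\sum_{l=1}^{2T}\left[\frac{\lambda a_l^2}{4\nu_0}+\frac{(1-a_l)_+}{2T}\right].$$

For any margins $a_l$, equality holds when $w_1^j=-w_2^j=\frac1{2k}\sum_la_le_l$ for $j\le k$ and the other blocks vanish. Each summand is minimized at $a_l=\nu_0/(\lambda T)\le1$. The resulting minimizer has $\nu=\nu_0$ and $\|w^*\|_{2,p}^2=\nu/(\lambda^2T)$.

At $a_l=0$, a summand exceeds its minimum by $\nu/(4\lambda T^2)$. An expansion on at most $T$ examples has $a_l=0$ for at least $T$ indices. ∎

### A.9. Proof of Theorem 4

We use Le Cam's two-point method. Put $a=\lambda/4$, $\zeta=1/\lceil4\sqrt T\rceil$ and $z=\zeta/(2a)$. Then $\frac1{5\sqrt T}\le\zeta\le\frac1{4\sqrt T}$ and $z\le\frac12$.

All labels equal 1. The examples are copies of $x_\pm=(a\pm\frac12,a\mp\frac12)$, and $\phi^j(x)$ is the $j$-th coordinate of $x$ divided by $\sqrt2$. Let $N$ be any multiple of $2/\zeta$. In problem $\pm$, a fraction $(1\pm\zeta)/2$ of the examples equals $x_+$, so their mean is $m_\pm=a(1\pm z,1\mp z)$. The two problems differ by exchanging the kernels.

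With $v^j=(w_1^j-w_2^j)/\sqrt2$ we have

$$f_\pm(w)\ge1+\frac\lambda2\|v\|_p^2-v\cdot m_\pm .$$

The right side is minimized at a point with $\|v\|_2\le\|v\|_p=\|m_\pm\|_q/\lambda\le\frac12$. As $\|x_\pm\|_2<1$, all margins there are below one, and equality holds for $w_1^j=-w_2^j$. Thus $f_\pm^*=1-\|m_+\|_q^2/(2\lambda)$. Averaging the two inequalities shows that the mean of the two errors of any $w$ is at least

$$\Gamma=\frac{\|m_+\|_q^2-\|(a,a)\|_q^2}{2\lambda}\ge\frac{a^2}{2\lambda}(P_q^2-1),$$

where $P_q$ is the power mean of order $q$ of $1+z$ and $1-z$.

Let $b=\min\{q,2/z\}\ge2$. The function $\frac12((1+x)^b+(1-x)^b)$ has zero derivative at $0$ and second derivative at least $b(b-1)/2$ on $[0,z]$. Hence $P_b^b\ge1+b^2z^2/8$. Using $P_q\ge P_b$ and $\log(1+x)\ge4x/5$ on $[0,\frac12]$,

$$P_q^2-1\ge\frac2b\log\Big(1+\frac{b^2z^2}8\Big)\ge\frac{bz^2}5 .$$

It follows that

$$\Gamma\ge\frac1{40}\min\Big\{\frac{q\zeta^2}\lambda,\zeta\Big\}\ge\frac1{1000}\min\Big\{\frac q{\lambda T},\frac1{\sqrt T}\Big\}.$$

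The Kullback–Leibler divergence between the two laws of the sample is $T\zeta\log\frac{1+\zeta}{1-\zeta}\le3T\zeta^2\le\frac3{16}$. By Pinsker's inequality their total variation distance is below $\frac12$. The two runs can thus be coupled to return the same point with probability at least $\frac12$, and the mean of their expected errors is at least $\Gamma/2$. ∎
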